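# Descending semiflows at nonsmooth regular points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metric critical point theory calls a point regular when a neighbourhood of it can be deformed so that the function decreases. For piecewise linear functions of two variables, Ioffe and Lewis produced such a deformation as a semiflow. We ask whether this is always possible, and show that the answer changes in dimension four. Near any Morse regular point, a continuous function of at most three variables is a coordinate of a topological chart, so it decreases along a continuous local flow (for which no speed bound is claimed). In every dimension $n\ge4$, there is a Lipschitz function, smooth away from the origin and with weak slope at least one everywhere, that decreases strictly along no continuous semiflow defined near the origin.

**Keywords:** weak slope; Morse regular point; semiflow; level set

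**AMS Subject Classifications:** 49J52; 58E05; 57N60

## 1. Deformations and semiflows

Let $f:\mathbf R^n\to\mathbf R$ be continuous. We write $B_\delta(x)$ for a closed ball and $L_c$ for the level set $\{f=c\}$. The first definition comes from [3,11,13], in the terminology of Ioffe and Lewis [10].

**Definition 1.1** A *deformation* near $x$ is a continuous map $\phi:B_\delta(x)\times[0,\delta]\to\mathbf R^n$, where $\delta>0$, with $\phi(u,0)=u$. The point $x$ is *Morse regular from below* if some deformation satisfies
$$f(\phi(u,t))\le f(u)-\sigma t \tag{1}$$
with $\sigma>0$. It is *deformationally regular from below* if one can also arrange
$$\|\phi(u,t)-u\|\le\kappa t. \tag{2}$$
The *weak slope* at $x$ is the supremum of the attainable values of $\sigma/\kappa$, or zero if there are none. Regularity *from above* refers to $-f$.

A deformation may remember where each trajectory started. A semiflow depends only on the current position.

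**Definition 1.2** A deformation is a *semiflow* if
$$\phi(\phi(u,s),t)=\phi(u,s+t) \tag{3}$$
whenever both sides are defined. It is *descending* if $f(\phi(u,t))<f(u)$ for all $u$ and all $t>0$. Following Morse [15], we call $x$ *topologically regular* if $f$ is the last component of a homeomorphism from a neighbourhood of $x$ onto an open subset of $\mathbf R^n$.

Trajectories of a semiflow may merge, and need not be rectifiable. Like Morse regularity, the existence of a descending semiflow is preserved by homeomorphic changes of variable.

**Lemma 1.3 (descent at unit rate)** *Suppose $f$ has a descending semiflow near $x$. For every small $\epsilon>0$, there are a number $c>0$ and a continuous map $\psi:B_\epsilon(x)\times[0,c]\to\mathbf R^n$ that obeys (3) and satisfies*
$$\psi(u,0)=u,\qquad f(\psi(u,t))=f(u)-t,\qquad \|\psi(u,t)-u\|<\epsilon/4 .$$

*Proof* Let $\phi$ be the semiflow and let $\epsilon\le\delta/2$. Choose $\tau\in(0,\delta]$ so that points of $B_\epsilon(x)$ move less than $\epsilon/4$ up to time $\tau$. By (3), $f$ is strictly decreasing along these trajectories. By compactness, it drops by more than some $c>0$ along each of them.

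For $t\in[0,c]$, there is thus a unique $T(u,t)\in[0,\tau]$ with $f(\phi(u,T(u,t)))=f(u)-t$. The function $T$ has closed graph, so is continuous. Set $\psi(u,t)=\phi(u,T(u,t))$. Uniqueness of $T$ gives (3). ■

**Proposition 1.4 (regular points)** *At any point,*
$$\text{topologically regular}\ \Rightarrow\ \text{a descending semiflow exists}\ \Rightarrow\ \text{Morse regular from below}.$$

*Proof* For the first implication, translate along the last axis of the chart. The second follows from Lemma 1.3. ■

The deformation that Ioffe and Lewis construct for a piecewise linear function on the plane [10, Theorem 3.1] is generated by a discontinuous vector field, and so is a semiflow. The translation they use at a point that is not Clarke critical is a semiflow too. This suggests a question that seems not to have been raised: *does every regular point admit a descending semiflow?* We show that the answer is yes for $n\le3$. For every $n\ge4$ it is no, even for Lipschitz functions that are deformationally regular from both sides.

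The closest earlier results concern charts or polyhedra. For generic piecewise linear functions, Grunert, Kühnel and Rote [8] show that homological regularity yields a piecewise linear chart when $n\le4$, and need not do so when $n\ge5$. Their counterexamples exclude such charts but do not address semiflows. Isbell [12] and Gorelov [7] relate collapsibility of a polyhedron to contractions obeying an analogue of (3). Individual descent curves are studied in [4], whereas we need a continuous, consistent choice of them.

The proofs borrow several ideas. The positive result combines Wilder's approach to recognizing surfaces [23] with the selection method of Dyer and Hamstrom [5]. Duality between lower and upper level sets also appears in Vichery's homological subdifferential [21]. The counterexample collapses a compact subset of one level to a point, as in a construction of Takens [20] (see also [19]), and that subset comes from an iteration like Whitehead's [22]. The use of perfect subgroups to study cobordisms that retract to one end goes back at least to [2,9].

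## 2. Level sets near a regular point

In this section, $\phi$ is a deformation near $x$ satisfying (1). We use Čech cohomology with coefficients in $\mathbf Z_2$. An inclusion is called *trivial* if it induces zero on reduced cohomology in all degrees $k\ge0$.

No interior point of $B_\delta(x)$ is a local minimizer, by (1), or a local maximizer, by [10, Proposition 1.3].

**Lemma 2.1 (uniform local acyclicity)** *For every $\epsilon>0$ there is $\eta\in(0,\epsilon)$ such that, for all $y\in B_{\delta/2}(x)$ and $c\in\mathbf R$, the inclusion*
$$X\cap B_\eta(y)\to X\cap B_\epsilon(y)$$
*is trivial when $X$ is $\{f\le c\}$, $\{f\ge c\}$ or $L_c$. The same holds, with open balls, when $X$ is $\{f<c\}$ or $\{f>c\}$.*

*Proof* We may assume $\epsilon\le\delta/4$. Choose $\tau\in(0,\delta]$ so that $\phi$ moves points less than $\epsilon/2$ up to time $\tau$. Choose $\eta<\epsilon/2$ so that $f$ oscillates by less than $\sigma\tau$ on each $B_\eta(y)$. We drop $y$ from the notation, and may assume that $X$ meets $B_\eta$.

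*Lower sets.* Follow the homotopy $\phi(u,t)$, for $0\le t\le\tau$, by the homotopy $\phi((1-s)u+sy,\tau)$, for $0\le s\le1$. During the second stage,
$$f\le\max_{B_\eta}f-\sigma\tau<\min_{B_\eta}f\le c.$$
Thus $X\cap B_\eta$ contracts in $X\cap\operatorname{int}B_\epsilon$, whether $X$ is $\{f\le c\}$ or $\{f<c\}$.

*The set $X=\{f\ge c\}$.* In $S^n=\mathbf R^n\cup\{\infty\}$, put
$$P=S^n\setminus(X\cap B_\epsilon),\qquad P'=S^n\setminus(X\cap B_\eta).$$
By Alexander duality, it suffices to contract $P$ in $P'$. Take a continuous function $\chi$, with values in $[0,1]$, equal to one on $B_\epsilon$ and to zero outside $B_{2\epsilon}$. Let $h_t(u)=\phi(u,t\chi(u))$ for $0\le t\le\tau$, extended by the identity.

If $u\in P$ and $h_t(u)\in B_\eta$, then $u\in B_\epsilon$, so $f(u)<c$ and $f(h_t(u))<c-\sigma t$. Hence $h_t(P)\subset P'$. Since $f>c-\sigma\tau$ on $B_\eta$, the set $h_\tau(P)$ lies in the contractible subset $S^n\setminus B_\eta$ of $P'$.

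*The level set.* By the Mayer–Vietoris sequence of the ball $B_\epsilon$, every reduced class on $L_c\cap B_\epsilon$ is a sum of restrictions of classes on $\{f\le c\}\cap B_\epsilon$ and $\{f\ge c\}\cap B_\epsilon$. Both summands vanish on $L_c\cap B_\eta$.

*The set $X=\{f>c\}$.* A reduced singular cycle in $X\cap\operatorname{int}B_\eta$ lies in $\{f\ge c'\}$ for some $c'>c$. By the closed case at level $c'$, every reduced class on $X\cap\operatorname{int}B_{2\epsilon}$ vanishes on this cycle. As the coefficients form a field, the class vanishes on $X\cap\operatorname{int}B_\eta$. Starting from $\epsilon/2$ in place of $\epsilon$ completes the proof. ■

Put $\Omega=\operatorname{int}B_{\delta/4}(x)$.

**Lemma 2.2 (curves and surfaces)** *Suppose $n$ is $2$ or $3$. Each nonempty set $L_c\cap\operatorname{int}B_{\delta/2}(x)$ is an $(n-1)$-manifold without boundary. For every $\epsilon>0$ there is $\eta>0$ such that, for all $y\in\Omega$ and all $c$:*

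(i) *any two points of $L_c\cap B_\eta(y)$ are joined by a path in $L_c\cap B_\epsilon(y)$;*

(ii) *if $n=3$, each simple closed curve in $L_c\cap B_\eta(y)$ bounds a disc in $L_c\cap B_\epsilon(y)$.*

*Proof* Let $U$ be a small open ball centred at a point of $L_c\cap\operatorname{int}B_{\delta/2}(x)$. Duality computes the Borel–Moore homology of the level set:
$$H^{BM}_k(L_c\cap U)\cong\tilde H^{n-k-1}(U\setminus L_c).$$
Both $\{f<c\}$ and $\{f>c\}$ meet $U$, because there are no local extrema. By Lemma 2.1, the direct limit of these groups as $U$ shrinks is $\mathbf Z_2$ for $k=n-1$, and zero otherwise. At every point, the generator is the indicator function of $\{f>c\}$. The level set is therefore a $\mathbf Z_2$-homology $(n-1)$-manifold. A second countable homology manifold of dimension at most two is a topological manifold [1, Theorem V.16.32].

We may now assume $\epsilon\le\delta/4$. Apply Lemma 2.1 with $\epsilon/2$. In degree zero, it places $L_c\cap B_\eta(y)$ in a single component of the manifold $L_c\cap\operatorname{int}B_\epsilon(y)$, proving (i). In degree one, it shows that every loop in the former set bounds modulo two in the latter.

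For (ii), use this last fact twice, with radii $\eta<\epsilon'<\epsilon$. The given curve bounds modulo two in $L_c\cap\operatorname{int}B_{\epsilon'}(y)$, so it bounds a compact connected subsurface $F$ there. Every loop in $F$ bounds modulo two in $L_c\cap\operatorname{int}B_\epsilon(y)$, so the mod two intersection form of $F$ vanishes. Since $F$ has one boundary curve, it is a disc. ■

Let $D$ be the closed unit ball in $\mathbf R^{n-1}$. For $n\le3$, an embedding of $D$ in an $(n-1)$-manifold without boundary extends to any larger concentric ball, by the Schoenflies theorem.

**Lemma 2.3 (moving a disc to nearby levels)** *Suppose $n$ is $2$ or $3$, and $e:D\to L_b\cap\Omega$ is an embedding. For $c$ near $b$, there are embeddings $e_c:D\to L_c\cap\Omega$ converging uniformly to $e$ as $c\to b$.*

*Proof* Since there are no local extrema, the intermediate value theorem shows that each point of $L_b\cap\Omega$ has distance from $L_c$ tending to zero as $c\to b$. By Lemma 2.2(i), each path in $L_b\cap\Omega$ is then a uniform limit of paths in $L_c$. Their endpoints can be any points of $L_c$ converging to the original endpoints.

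Consider first a finite simple graph $\Gamma$ embedded in $L_b\cap\Omega$, with all degrees at most three, and let $\alpha>0$. We claim that, for $c$ near $b$, some embedding $\Gamma\to L_c$ takes each edge into its own $\alpha$-neighbourhood.

Cut each edge into a middle arc and two end arcs of diameter less than $\alpha/2$. The end arcs at each vertex form a star. Approximate all the arcs by paths in $L_c$ with matching endpoints, so closely that disjoint pieces remain disjoint. Replace each middle path by an arc within it that meets the two adjacent approximating stars only at its endpoints. Each approximating star contains at most three of these endpoints. If it contains at least two, join two by an arc in the star. If there is a third, join it to that arc within the star, stopping at first contact. The resulting arcs form the required copy of $\Gamma$.

For $n=2$, apply the claim to a fine subdivision of $e(D)$.

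For $n=3$, extend $e$ to an embedding of $3D$ in $L_b\cap\Omega$, and take a fine regular hexagonal tiling of the plane. Let $\Gamma$ consist of the edges of the hexagons meeting $2D$. The claim gives an embedding $g:\Gamma\to L_c$ close to $e$.

For each hexagon $P$ meeting $D$, Lemma 2.2(ii) provides a small disc $\Delta_P\subset L_c$ bounded by $g(\partial P)$. The set $g(\Gamma\setminus\partial P)$ is connected and has larger diameter than $\Delta_P$, so it misses $\Delta_P$. Hence the interior of $\Delta_P$ is a component of $L_c\setminus g(\Gamma)$. Different hexagons give different components, since the boundaries differ.

Extending $g$ by homeomorphisms $P\to\Delta_P$ therefore embeds $D$. This embedding is as close to $e$ as we wish, provided the tiling is fine, $\alpha$ is small, and $c$ is near $b$. ■

## 3. Level sets crossed by a semiflow

Property (3) forces a level set to contain small separating shells with the homology of a sphere.

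**Proposition 3.1 (homology shells)** *Suppose $n\ge4$, $f(0)=0$, and $f$ is $C^1$ with nonzero gradient away from the origin. If $f$ has a descending semiflow near the origin, then for every small $\epsilon>0$ there are relatively open sets $I,O\subset L_0$ with*
$$L_0=I\cup O,\qquad 0\in I\subset B_\epsilon(0),\qquad 0\notin\operatorname{cl}O,$$
*such that $I\cap O$ has the integral homology of $S^{n-2}$. In particular, $I\cap O$ is connected and its fundamental group is perfect.*

*Proof* Take $c$ and $\psi$ from Lemma 1.3. Define
$$Z=\{u\in B_\epsilon(0):-c\le f(u)\le0\},\qquad r(u)=\psi(u,f(u)+c).$$
The map $r:Z\to L_{-c}$ moves points less than $\epsilon/4$. In the manifold $L_{-c}\cap\operatorname{int}B_{\epsilon/4}(0)$, choose a coordinate neighbourhood $Y\cong\mathbf R^{n-1}$ centred at $r(0)$. Let $Y_1\subset Y$ be its closed unit ball, and put
$$U=Y\setminus Y_1,\qquad X=r^{-1}(U),\qquad V=X\cap L_0.$$
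The set $r^{-1}(Y)$ lies in $\operatorname{int}B_{\epsilon/2}(0)$. Thus $X$ is open in $\{-c\le f\le0\}$. It omits the origin, so it is an orientable $n$-manifold whose boundary is the disjoint union of $U$ and $V$.

For $u\in X$ and $s\in[0,1]$, the point
$$h_s(u)=\psi\big(u,s(f(u)+c)\big)$$
lies in $Z$, and (3) gives $r(h_s(u))=r(u)$. Hence $h$ is a deformation retraction of $X$ onto $U$. The map $r:X\to U$ is proper because $Z$ is compact. Since $r\circ h_s=r$, the homotopy $h$ is also proper. Consequently $H_c^*(X,U;\mathbf Z)=0$.

Poincaré–Lefschetz duality now gives
$$H_k(X,V;\mathbf Z)\cong H_c^{n-k}(X,U;\mathbf Z)=0.$$
So $V$ has the homology of $X$, and $X\simeq U\simeq S^{n-2}$. The sets
$$I=L_0\cap r^{-1}(Y),\qquad O=L_0\setminus r^{-1}(Y_1)$$
have intersection $V$ and all the other required properties. ■

## 4. A self-similar function

Fix $n\ge4$ and put $m=n-1$. We construct a function whose zero level contains no small shells of this kind.

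Let $\Sigma\subset S^m$ be the trefoil knot if $m=3$, and the result of spinning it $m-3$ times otherwise. It is a smooth $(m-2)$-sphere with trivial normal bundle. Spinning preserves the knot group [18], so
$$\Pi=\pi_1(S^m\setminus\Sigma)=\langle a,b\mid aba=bab\rangle,$$
where $a$ and $b$ are meridians.

Represent $ba^{-1}$ by a smooth simple closed curve $C$ that is unknotted in $S^m$. Unknottedness is automatic when $m\ge4$. When $m=3$, it can be arranged by changing self-crossings of $C$, which does not alter its homotopy class in $S^m\setminus\Sigma$. Removing a thin open tube around $C$ leaves a manifold
$$K=S^{m-2}\times D^2$$
containing $\Sigma$ in its interior.

The circle $\mu=\{*\}\times\partial D^2$ bounds a disc in $K$. It is parallel to $C$, so with a suitable orientation it represents a conjugate of $ba^{-1}$ in $\Pi$. When $m=3$, the torus $\partial K$ has a second generator $\ell=S^1\times\{*\}$. This is a meridian of $C$ and is trivial in $\Pi$.

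**Lemma 4.1 (an enclosing ball)** *The sphere $\Sigma$ is null-homotopic in $K$. Moreover, $\Sigma\times\{0\}$ lies in the interior of a smooth closed $n$-ball $Q\subset\operatorname{int}K\times\mathbf R$.*

*Proof* The linking number of $C$ and $\Sigma$ is zero. The map $\Sigma\to K\simeq S^{m-2}$ therefore has degree zero, so is null-homotopic.

Zeeman's engulfing theorem [24, Chapter 7] states that a compact null-homotopic polyhedron of dimension $d$, in the interior of a $k$-connected piecewise linear $n$-manifold, lies inside a piecewise linear ball provided
$$d\le n-3,\qquad 2d\le n+k-2.$$
It applies to $\Sigma\times\{0\}$ in a smooth triangulation of $\operatorname{int}K\times\mathbf R$, with $d=n-3$ and $k=n-4$. A smooth manifold piecewise linearly homeomorphic to $\mathbf R^n$ is diffeomorphic to $\mathbf R^n$ [16]. Hence the interior of the resulting ball contains a suitable smooth ball $Q$. ■

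Choose an orientation-preserving smooth embedding $\theta:K\to\operatorname{int}K$ onto a tubular neighbourhood of $\Sigma$, so thin that $\theta(K)\times\{0\}\subset\operatorname{int}Q$. Arrange that $\theta(\mu)$ is the meridian $a$. If $m=3$, choose the framing so that $\theta(\ell)$ has linking number zero with $\Sigma$. Define
$$K_j=\theta^j(K),\qquad E_j=K\setminus\operatorname{int}K_j,\qquad A=\bigcap_{j\ge0}K_j.$$

**Lemma 4.2 (solvable monodromy)** *For every $j\ge0$, there is a homomorphism $\rho_j$ from $\pi_1(E_j)$ to a solvable group such that $\rho_j(\mu)$ has infinite order and, when $m=3$, $\rho_j(\ell)=1$.*

*Proof* On $E_0=\partial K$, use the projection onto $\partial D^2$.

Suppose $\rho_j$ has been constructed, with values in $G$, and put $g=\rho_j(\mu)$. Let $G$ act by left translation on the additive group $M$ of all functions $G\to\mathbf C$. With $\zeta=e^{i\pi/3}$, define $v\in M$ by $v(g^k)=\zeta^{-k}$ for $k\in\mathbf Z$, and $v=0$ elsewhere. Then $gv=\zeta v$.

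In the solvable group $G'=M\rtimes G$, the elements $\alpha=(0,g)$ and $\beta=(v,g)$ satisfy
$$\alpha\beta\alpha=(\zeta v,g^3)=((1+\zeta^2)v,g^3)=\beta\alpha\beta.$$
Thus $a\mapsto\alpha$, $b\mapsto\beta$ defines a homomorphism on $\Pi$, and hence on $\pi_1(E_1)$. It sends $\mu$ to a conjugate of $(v,1)$, which has infinite order. When $m=3$, it kills $\ell$.

Take base points on $\theta(\partial K)$. There the homomorphism sends $\theta(\mu)$ to $g\in G\subset G'$. When $m=3$, the longitude $\theta(\ell)$ belongs to $[\Pi,\Pi]$, so its image has the form $(sv,1)$ with $s\in\mathbf C$. This image commutes with $\alpha$, forcing $s=0$.

The homomorphism on $\pi_1(E_1)$ therefore agrees along $\theta(\partial K)$ with $\rho_j\circ\theta_*^{-1}$. Since $E_{j+1}=E_1\cup\theta(E_j)$, with connected intersection $\theta(\partial K)$, van Kampen's theorem supplies $\rho_{j+1}$. ■

Let $W$ be the direct limit of $K\xrightarrow{\theta}K\xrightarrow{\theta}\cdots$. This is a smooth $m$-manifold containing $K$. The map $\theta$ extends to a diffeomorphism of $W$, and $W=\bigcup_{j\ge0}\theta^{-j}(K)$. By Lemma 4.1, each member of this union contracts in the next, so $W$ is contractible.

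For a sufficiently small $\lambda\in(0,1)$, the diffeomorphism
$$\Theta(p,z)=(\theta(p),\lambda z)$$
of $W\times\mathbf R$ maps $Q$ into its interior. The inclusions $\theta(K)\times\{0\}\subset\operatorname{int}Q$ and $Q\subset K\times\mathbf R$ give
$$\bigcap_{j\in\mathbf Z}\Theta^j(Q)=A\times\{0\},\qquad \bigcup_{j\in\mathbf Z}\Theta^j(Q)=W\times\mathbf R. \tag{4}$$

**Lemma 4.3 (collapsing the attractor)** *There is a continuous map $q:W\times\mathbf R\to\mathbf R^n$ with*
$$q\circ\Theta=\lambda q,\qquad q^{-1}(B_1(0))=Q,\qquad q^{-1}(0)=A\times\{0\},$$
*that takes the complement of $A\times\{0\}$ diffeomorphically onto $\mathbf R^n\setminus\{0\}$.*

*Proof* Choose a diffeomorphism $h_0:Q\to B_1(0)$. By the disc theorem [17], two orientation-preserving smooth embeddings of a closed $n$-ball in an open $n$-ball differ by a compactly supported diffeomorphism. Apply this to $h_0\Theta h_0^{-1}$ and multiplication by $\lambda$. We obtain a diffeomorphism $h:Q\to B_1(0)$ that equals $h_0$ near $\partial Q$ and satisfies $h\Theta=\lambda h_0$.

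In particular, $h(\Theta(Q))=B_\lambda(0)$, and $h\Theta=\lambda h$ near $\partial Q$. The formulas
$$q=\lambda^jh\Theta^{-j}\quad\text{on }\Theta^j(Q\setminus\Theta(Q)),\qquad j\in\mathbf Z,$$
therefore fit together to give a diffeomorphism onto $\mathbf R^n\setminus\{0\}$. By (4), its domain is the complement of $A\times\{0\}$. Extend it by zero. The extension is continuous because it maps the neighbourhood $\Theta^j(Q)$ of $A\times\{0\}$ into $B_{\lambda^j}(0)$. ■

Define $f:\mathbf R^n\to\mathbf R$ by
$$f(q(p,z))=z. \tag{5}$$
Then $f(\lambda u)=\lambda f(u)$, and $f$ is smooth with nonzero gradient away from the origin. The gradient is invariant under multiplication of $u$ by $\lambda$, so it is bounded. Hence $f$ is Lipschitz.

**Lemma 4.4 (a deformation in both directions)** *There are a number $\kappa>0$ and a continuous map $\phi:\mathbf R^n\times\mathbf R\to\mathbf R^n$ with*
$$f(\phi(u,t))=f(u)-t,\qquad \|\phi(u,t)-u\|\le\kappa|t|.$$

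*Proof* Let $T=(\mathbf R^n\times\mathbf R)\setminus\{(0,0)\}$. Multiplication by $\lambda$ generates an action of $\mathbf Z$ on $T$ whose quotient is a compact manifold. Continuous maps $g:T\to W$ satisfying
$$g(\lambda u,\lambda t)=\theta(g(u,t)) \tag{6}$$
correspond to sections of the bundle $(T\times W)/\mathbf Z\to T/\mathbf Z$, whose fibre is $W$.

For $u\ne0$, write $q^{-1}(u)=(p(u),f(u))$. On the set $\{|t|\le\|u\|\}\cap T$, the map $g(u,t)=p(u)$ satisfies (6). It defines a section over a compact submanifold with boundary. Since $W$ is contractible, this section extends over $T/\mathbf Z$. Set
$$\phi(u,t)=q\big(g(u,t),f(u)-t\big),\qquad \phi(0,0)=0.$$
Then $\phi(u,0)=u$, $f(\phi(u,t))=f(u)-t$, and $\phi(\lambda u,\lambda t)=\lambda\phi(u,t)$.

The ratio $\|\phi(u,t)-u\|/|t|$ is bounded near each point of $T$. Where $t\ne0$, this follows from continuity. Near a point $(u,0)$ with $u\neq0$, it follows because $\phi(u,t)=q(p(u),f(u)-t)$ is smooth there. The ratio is invariant under the action, so compactness gives a global bound $\kappa$. This bound also proves continuity at $(0,0)$. ■

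## 5. Main theorems

For definable functions on the plane, Ioffe and Lewis describe Morse regularity through the local topology of level sets [10, Theorem 4.2]. The next result gives a normal form that needs no definability and also holds in three variables.

**Theorem 5.1 (at most three variables)** *Suppose $n\le3$ and $f:\mathbf R^n\to\mathbf R$ is continuous. The following properties of a point $x$ are equivalent:*

(i) *$x$ is Morse regular from below;*

(ii) *$x$ is Morse regular from above;*

(iii) *$f$ has a descending semiflow near $x$;*

(iv) *some local homeomorphic change of variable makes $x$ deformationally regular from below;*

(v) *$x$ is topologically regular.*

*Proof* Property (v) implies the others and is unchanged when $f$ is replaced by $-f$. Each of (iii) and (iv) implies (i). It remains to show that (i) implies (v).

If $n=1$, then $f$ has no local extrema near $x$, so is strictly monotone there. Otherwise, use the notation of Section 2. The space $\mathcal E$ of embeddings $D\to\Omega$ is a $G_\delta$ subset of $C(D,\mathbf R^n)$, so is completely metrizable. Consider its closed subsets
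$$\mathcal F(c)=\{e\in\mathcal E:e(D)\subset L_c\}.$$
By Lemma 2.2, some $e_*\in\mathcal F(f(x))$ satisfies $e_*(0)=x$. By Lemma 2.3, $\mathcal F$ is lower semicontinuous and has nonempty values on an interval around $f(x)$.

Michael's theorem [14, Theorem 1.2] gives such a mapping a continuous local selection through $e_*$, provided its values are equi-locally path-connected. This means that for each $e\in\mathcal F(b)$ and $\epsilon>0$, there is $\eta>0$ with the following property: for any $c$, two members of $\mathcal F(c)$ within $\eta$ of $e$ are joined by a path in $\mathcal F(c)$ staying within $\epsilon$ of $e$.

To verify this, extend $e$ to an embedding $\bar e:2D\to L_b\cap\Omega$. Lemma 2.3 gives embeddings $\bar e_c:2D\to L_c\cap\Omega$ converging to $\bar e$ as $c\to b$. Suppose $e'\in\mathcal F(c)$ is close to $e$, which forces $c$ to be close to $b$.

By Lemma 2.2(i), each point $e'(w)$ is joined to $\bar e_c(w)$ by a path in $L_c$ too small to meet $\bar e_c(\partial(2D))$. Hence $e'(D)\subset\bar e_c(2D)$. The embedding $h=\bar e_c^{-1}\circ e'$ satisfies
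$$\|\bar e\circ h-e\|_\infty\le\|\bar e-\bar e_c\|_\infty+\|e'-e\|_\infty,$$
so it is close to the inclusion $D\to\mathbf R^{n-1}$.

An embedding sufficiently close to this inclusion is joined to it through embeddings that remain close to it. For $n=2$, interpolate linearly. For $n=3$, shrink the disc slightly and apply local contractibility of embeddings [6, Theorem 5.1]. Composing such a path with $\bar e_c$ joins $e'$ to $\bar e_c|_D$, within $\mathcal F(c)$ and near $e$. This proves the required property.

We obtain a continuous selection $c\mapsto e_c$ through $e_*$. The map $(w,c)\mapsto e_c(w)$ is continuous and injective near $(0,f(x))$. By invariance of domain, its inverse is a chart around $x$, and the last component of that chart is $f$. ■

**Theorem 5.2 (four or more variables)** *For every $n\ge4$, there is a Lipschitz function $f:\mathbf R^n\to\mathbf R$, of class $C^\infty$ away from the origin, such that:*

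(i) *both $f$ and $-f$ have weak slope at least one at every point;*

(ii) *$f$ has no descending semiflow near the origin.*

*Proof* Take the function (5), multiplied by the constant $\kappa$ of Lemma 4.4. That lemma gives (i).

Suppose a descending semiflow exists. Apply Proposition 3.1 with $\epsilon\le1$, and let $I'$ and $O'$ be the preimages of $I$ and $O$ under $p\mapsto q(p,0)$. These open sets cover $W$, and $I'\subset\operatorname{int}K$. The set $O'$ misses a neighbourhood of $A$, so it misses some $K_j$. Thus
$$\partial K\subset O'\cap K\subset E_j.$$
The intersection $V'=I'\cap O'$ is homeomorphic to $I\cap O$, so it is connected and has perfect fundamental group.

The homomorphism $\rho_j$ of Lemma 4.2 defines a principal covering of $E_j$ with solvable structure group. Restrict it to $O'\cap K$. Its monodromy over $V'$ is a perfect subgroup of a solvable group, and so is trivial. We can therefore glue this covering, along $V'$, to the trivial covering of $I'$.

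The result is a covering of $K$ with nontrivial monodromy along $\mu\subset\partial K$. This is impossible, since $\mu$ bounds a disc in $K$. ■

The failure survives small tilts, and for Morse regular points it occurs even among smooth functions.

**Corollary 5.3 (stability and smoothness)** *Let $n\ge4$, and let $f$ be the function just constructed.*

(i) *If $h$ is $C^\infty$ and $\|\nabla h(0)\|<1$, then the origin is deformationally regular from both sides for $f+h$, but $f+h$ has no descending semiflow near it.*

(ii) *Some $C^\infty$ function on $\mathbf R^n$, with gradient vanishing only at the origin, is Morse regular from both sides everywhere but has no descending semiflow near the origin.*

*Proof* (i) We may assume $h(0)=0$. Near the origin, $\|\nabla h\|\le\gamma$ for some $\gamma<1$, so the deformations for $\pm f$ also serve for $\pm(f+h)$. Away from the origin we have $\|\nabla f\|\ge1$. Hence the vector fields
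$$F_s=-\frac{h\,\nabla f}{\langle\nabla f+s\nabla h,\nabla f\rangle},\qquad 0\le s\le1,$$
are smooth on a punctured neighbourhood of the origin and satisfy $\|F_s(u)\|\le\gamma\|u\|/(1-\gamma)$. By Gronwall's inequality, they generate local homeomorphisms $\Psi_s$ fixing the origin. Differentiation shows that $(f+sh)\circ\Psi_s$ is independent of $s$. Thus $(f+h)\circ\Psi_1=f$, and Theorem 5.2 applies.

(ii) The map $\Psi(u)=e^{-1/\|u\|^2}u$, with $\Psi(0)=0$, is a homeomorphism of $\mathbf R^n$ and a diffeomorphism away from the origin. Self-similarity gives $\|D^kf(v)\|\le C_k\|v\|^{1-k}$. Near the origin, $\|D^k\Psi(u)\|=O(\|\Psi(u)\|\,\|u\|^{-3k})$. The chain rule then gives
$$\|D^k(f\circ\Psi)(u)\|=O\big(\|\Psi(u)\|\,\|u\|^{-3k}\big).$$
So $f\circ\Psi$ is smooth, with all derivatives zero at the origin. The remaining properties are invariant under homeomorphisms. ■

Theorems 5.1 and 5.2 show that Morse regularity always yields a descending semiflow exactly when $n\le3$. They leave open whether, at deformationally regular points in dimensions two and three, the semiflow can also satisfy the speed bound (2), and whether a definable counterexample exists in some dimension.
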